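# Variable density sampling with reversible random walks. The optimal number of steps in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chauffert, Ciuciu, Kahn and Weiss proposed to acquire Fourier coefficients along a stationary reversible Markov chain, and bounded the number of steps needed for sparse recovery in terms of the spectral gap. We determine how far this approach can be improved. Consider an image of $n$ voxels on a dyadic grid of dimension $d\ge3$, sparse in the canonical basis or in a sufficiently smooth compactly supported wavelet basis. For all $s\le n$ larger than a constant, the best stationary reversible chain with unit steps recovers all $s$-sparse images by $\ell_1$ minimization after
$$\Theta\big(n^{2/d}s^{1-2/d}\log s\big)$$
steps. The lower bound holds for every target density and has an extension to chains with jumps. The upper bound is sublinear in $s$ and contains no factor $\log n$. It is attained by the Metropolis chain with target density proportional to $(1+|k|)^{-\beta}$, for every $d-2<\beta<d$. For a full-depth wavelet transform, the density minimizing the coherence loses a factor of order at least $\log n$.

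## 1. Introduction

In magnetic resonance imaging (MRI), Fourier coefficients are collected along curves in $k$-space, and the cost of an acquisition is the duration of the trajectory. Let $\mathbf A=\mathbf F^*\mathbf\Psi$, where $\mathbf F^*$ is the discrete Fourier transform and $\mathbf\Psi$ is an orthonormal sparsifying basis. Let $\mathbf A_\Omega$ consist of the rows indexed by a set $\Omega$ of frequencies. We say that $\Omega$ is *$s$-recovering* if every $s$-sparse $x\in\mathbb C^n$ is the unique solution of
$$\min_{z\in\mathbb C^n}\|z\|_1\qquad\text{subject to}\qquad \mathbf A_\Omega z=\mathbf A_\Omega x .$$

Independent sampling is well understood. For the Fourier matrix, $O(s\log(2s)\log(2en/s))$ random rows suffice. This is due to Burstein, Iosevich and Krause [5], after Bourgain [4] and Haviv and Regev [14]. For wavelets, one samples with a density adapted to the coherence of the rows [6, 17].

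To obtain continuous trajectories, Chauffert, Ciuciu, Kahn and Weiss [6] (see also [7]) used a stationary Metropolis chain with kernel $\mathbf P$. Their guarantee requires a number of steps proportional to $s^2\log n/\epsilon(\mathbf P)$, where $\epsilon(\mathbf P)$ is the spectral gap. They expected that $s^2$ could be replaced by $s$, and that the gap would be hard to remove. Their bound also led them to retain the target density that minimizes the coherence. Matrix concentration inequalities for Markov chains have since been proved [12], but these still involve the gap. Obstructions are known for parallel lines [3], for spirals [15], and for general curves without a sparsity assumption [13]. We know of no published lower bound for the whole class of reversible samplers.

We show that, for $d\ge3$, the relevant quantity is
$$\tau=\tau(n,s):=n^{2/d}s^{1-2/d}\log s .$$
We make three contributions, for the bases described in Section 2.2 and for $s$ larger than a constant.

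1. Every stationary reversible chain with unit steps needs at least $c\tau$ steps to be $s$-recovering with probability $1/2$. This holds whatever its target density, even if the center of $k$-space is given for free. With jumps at rate $\alpha$, the bound becomes $c\,s\log s/(\alpha+(s/n)^{2/d})$.
2. The Metropolis chain with target proportional to $(1+|k|)^{-\beta}$, $d-2<\beta<d$, succeeds after $C\tau$ steps. It is therefore optimal in this class up to a constant.
3. With $b$ wavelet levels, every such chain that targets the coherence-minimizing density needs at least $cb\tau$ steps.

In particular, for the 3D Symmlet-10 model of [6], the optimal order is $n^{2/3}s^{1/3}\log s$, and a density decaying as $1/|k|^2$ attains it.

Section 2 describes the model. Section 3 contains the lower bound, and Section 4 the matching upper bound and the comparison of densities. Section 5 discusses what remains open. The longer proofs are in the appendices.

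## Notation

Throughout, $d\ge3$, $N=2^J\ge4$, $n=N^d$ and $2\le s\le n$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $s$ or $m$.

| Notation | Definition |
|---|---|
| $\mathcal K$ | the $k$-space $\mathbb Z_N^d$, identified with $[-N/2,N/2)^d\cap\mathbb Z^d$ |
| $\lvert k\rvert$ | sup-norm distance to $0$, in $\mathbb Z^d$ or in a discrete torus |
| $\mathrm e(t)$ | $e^{2\pi i t}$ |
| $\mathbf F^*f(k)$ | $n^{-1/2}\sum_u f(u)\,\mathrm e(-k\cdot u/N)$ |
| $\hat z(k)$ | $\sum_t z_t\,\mathrm e(-k\cdot t/N_0)$, for $z$ defined on an auxiliary torus $\mathbb Z_{N_0}^d$ |
| $\partial_jf$ | the difference $f(\cdot+e_j)-f$ |
| $a_k$ | the row of $\mathbf A$ indexed by $k$ |
| $\Omega_m$ | the set $\{X_0,\dots,X_m\}$ visited by the chain $X$ |
| $\mathcal E(f)$ | $\frac12\sum_{x,y}p(x)\mathbf P(x,y)(f(x)-f(y))^2$ |

## 2. Random walk samplers and sparsifying bases

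### 2.1. Samplers

**Definition 2.1.** A *reversible sampler* with target $p$ is a Markov chain $(X_t)_{t\ge0}$ on $\mathcal K$ such that $X_0\sim p$ and $p(x)\mathbf P(x,y)=p(y)\mathbf P(y,x)$. It is *continuous* if $|X_1-X_0|\le1$ almost surely.

The *Metropolis sampler* with target $p>0$ moves from $x$ to each of its $2d$ neighbors $y$ in the torus with probability $\frac1{2d}\min(1,p(y)/p(x))$. Otherwise it stays at $x$.

Following [6], jumps are added through the kernel
$$\mathbf P^{(\alpha)}(x,y)=(1-\alpha)\mathbf P(x,y)+\alpha p(y),$$
which is again reversible.

### 2.2. Bases

**Definition 2.2.** An orthonormal basis $\mathbf\Psi$ *has a finest subband* if $(N/2)^d$ of its elements are the translates $\psi(\cdot-2t)$, $t\in\mathbb Z_{N/2}^d$, of a single vector $\psi$.

It is *regular*, with integer order $\nu>d/2$ and constant $C_\Psi$, if each element $\psi$ has a *width* $w\ge1$ such that
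$$\|\psi\|_1\le C_\Psi w^{d/2},\qquad \|\partial_j^\nu\psi\|_1\le C_\Psi w^{d/2-\nu}\quad(1\le j\le d).\tag{2.1}$$

The lower bound uses only the first property, and the upper bound only the second.

**Example 1.** The canonical basis has both properties, with $w=1$.

**Example 2.** Take a compactly supported orthonormal scaling function $\phi$ of class $C^\nu$. The associated periodic separable discrete wavelet basis, with any number $b\le J$ of levels, has both properties. The constant $C_\Psi$ is independent of $N$ and $b$.

Indeed, each element is the periodization of a tensor product of $d$ sequences
$$c_u=\langle w^{-1/2}g(\cdot/w-t),\phi(\cdot-u)\rangle$$
with a common $w\in\{2,4,\dots,2^b\}$, where $g$ is $\phi$ or the mother wavelet. Finite differences in $u$ can be moved onto $g$, and $\sum_u|\phi(\cdot-u)|$ is bounded. Hence $\|\partial^lc\|_1\le Cw^{1/2-l}\|g^{(l)}\|_{L^1}$ for $l\le\nu$, which gives (2.1).

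For $d=3$ one can take $\nu=2$. This covers the Daubechies wavelets and the Symmlets with 10 vanishing moments [8].

### 2.3. The spectral gap bound

Let $K(\mathbf A,p)=\max_k\|a_k\|_\infty^2/p(k)$. Its minimum over $p$ is $K^*(\mathbf A)=\sum_k\|a_k\|_\infty^2$, attained at
$$\pi(k)=\|a_k\|_\infty^2/K^*(\mathbf A).$$
The guarantee of [6, §3.3] states that $\Omega_m$ is $s$-recovering with probability $1-\eta$ when
$$m\ge 12\,\epsilon(\mathbf P)^{-1}K(\mathbf A,p)^2s^2\log(2n^2/\eta).\tag{2.2}$$
For the canonical basis and the simple random walk, this has order $n^{2/d}s^2\log n$.

## 3. A lower bound for all reversible samplers

### 3.1. Holes prevent recovery

On $\mathbb Z_{N_0}^d$, the Fejér kernel of order $R\le N_0$ is
$$\mathsf F_R=(N_0R)^{-d}\,\big|\widehat{\mathbf 1_{[0,R)^d}}\big|^2 .$$
It is a symmetric probability distribution whose Fourier transform is supported in $\{|k|<R\}$. Its one-dimensional factors are at most $N_0/(4Rv^2)$ at $v\neq0$. Therefore
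$$\sum_{|v|\ge u}\mathsf F_R(v)\le\frac{dN_0}{Ru}\qquad(u>0).\tag{3.1}$$

The next lemma is a form of the classical principle that sampling sets have no large gaps (see e.g. [13]).

**Lemma 3.1.** *Assume that $\mathbf\Psi$ has a finest subband. Let $N'=N/2$, and let $r$ be an integer with $7dN's^{-1/d}\le r\le N'$. If $\Omega$ reduced modulo $N'$ misses a cube $\{|k-k_0|<r\}$, then $\Omega$ is not $s$-recovering.*

*Proof.* Put the coefficients $x_t=\mathrm e(k_0\cdot t/N')\,\mathsf F_r(t)$ on the finest subband and zero elsewhere. Then $(\mathbf Ax)_k=\mathbf F^*\psi(k)\,\hat x(k\bmod N')$ vanishes on $\Omega$.

The set $S=\{|t|<3dN'/r\}$ has at most $(7dN'/r)^d\le s$ elements. By (3.1), it carries at least two thirds of $\|x\|_1$. Thus $-x_{S^c}$ has the same measurements as $x_S$ and a smaller $\ell_1$ norm. ∎

### 3.2. Main result

Define the *mobility* of a reversible sampler at sparsity $s$ by
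$$\theta_s=\mathbb E\Big[\mathbf 1_{\{|X_0|>N/16\}}\min\big(1,(s/n)^{2/d}|X_1-X_0|^2\big)\Big].$$
It depends on a single step of the chain. The following theorem is proved in Appendix 1.

**Theorem 3.2.** *Assume that $\mathbf\Psi$ has a finest subband, and let $\Omega_{\rm det}\subseteq\{|k|\le N/16\}$. For every reversible sampler and every $m$,*
$$\mathbb P\big(\Omega_{\rm det}\cup\Omega_m\text{ is $s$-recovering}\big)\le C\Big(\frac{m\,\theta_s}{s\log s}+\frac1{\sqrt s}\Big),$$
*where $C$ depends only on $d$.*

If $\mathbf P$ is continuous, the mobility of $\mathbf P^{(\alpha)}$ is at most $\alpha+(s/n)^{2/d}$. This gives the following consequence.

**Corollary 3.3.** *Under the same assumptions, let $\mathbf P$ be the kernel of a continuous reversible sampler, let $0\le\alpha\le1$ and let $s\ge s_0(d)$. If, for the sampler with kernel $\mathbf P^{(\alpha)}$, the set $\Omega_{\rm det}\cup\Omega_m$ is $s$-recovering with probability at least $1/2$, then*
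$$m\ge\frac{c\,s\log s}{\alpha+(s/n)^{2/d}} .$$
*In particular, $m\ge c\tau$ when $\alpha\le(s/n)^{2/d}$.*

**Remark 1.** One has $\epsilon(\mathbf P^{(\alpha)})\ge\alpha$. For $\alpha\ge(s/n)^{2/d}$, the corollary therefore gives $m\ge c\,s\log s/\epsilon(\mathbf P^{(\alpha)})$. In this regime the inverse spectral gap is necessary, as suspected in [6].

**Remark 2.** The theorem does not extend to arbitrary curves. For $\mathbf A=\mathbf F^*$, there are $s$-recovering sets of $m_0=O(s\log(2s)\log(2en/s))$ points [5, Theorem 1.6]. They can be joined by a lattice path with $O(Nm_0^{1-1/d})$ steps [10]. Up to logarithms, every continuous reversible sampler is thus slower than a travelling salesman path by a factor of at least $(n/s)^{1/d}$.

## 4. Optimal variable density walks

### 4.1. Introduction

A heuristic computation suggests which densities to use. At distance $\rho$ from the origin, the holes to be filled have side $r=\rho s^{-1/d}$. A Metropolis chain with local density $p(\rho)$ enters such a hole at a rate of order $p(\rho)r^{d-2}$.

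When $p(\rho)\propto\rho^{-\beta}$ with $\beta>d-2$, this rate is smallest in the outermost shell. When also $\beta<d$, that shell carries a fixed proportion of the mass. Coupon collecting over its holes, whose number is of order $s$, then takes time $\tau$.

The absence of holes does not by itself imply recovery, as a sublattice shows. The main work is to prove that the fine structure of the walk removes all other obstructions within the same time.

### 4.2. Main results

Let $p_\beta(k)\propto(1+|k|)^{-\beta}$ on $\mathcal K$.

**Theorem 4.1.** *Assume that $\mathbf\Psi$ is regular and that $d-2<\beta<d$. Let $X$ be the Metropolis sampler with target $p_\beta$. There is $C=C(d,\beta,\nu,C_\Psi)$ such that, if $m\ge C\tau$, the following holds with probability at least $1-s^{-1/3}$. There are weights $\mu(k)\ge0$, supported in $\Omega_m$, such that*
$$\tfrac34\|x\|_2^2\le\sum_k\mu(k)\,|(\mathbf Ax)_k|^2\le\tfrac54\|x\|_2^2\qquad\text{for all $2s$-sparse }x.\tag{4.1}$$
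*In particular, $\Omega_m$ is $s$-recovering.*

The proof is in Appendices 2 and 3. The last assertion follows from (4.1), because a restricted isometry constant of order $2s$ below $1/3$ implies $\ell_1$ recovery of all $s$-sparse vectors [11, Theorem 6.9].

**Corollary 4.2.** *Assume that $\mathbf\Psi$ is regular and has a finest subband, and let $s_0(d)\le s\le n$. Let $m^*$ be the least $m$ for which some continuous reversible sampler makes $\Omega_m$ $s$-recovering with probability at least $1/2$. Then*
$$c\,n^{2/d}s^{1-2/d}\log s\le m^*\le C\,n^{2/d}s^{1-2/d}\log s .$$

**Remark 3.** For the chain of Theorem 4.1, the test function $k\mapsto|k|$ gives $\epsilon(\mathbf P)\le Cn^{-2/d}$. Thus $Cs^{1-2/d}\log s/\epsilon(\mathbf P)$ steps suffice. Compared with (2.2), the dependence on $s$ drops from quadratic to sublinear, which goes beyond the improvement expected in [6].

### 4.3. The choice of the target density

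The next result is proved in Appendix 4.

**Proposition 4.3.** *Let $\mathbf\Psi$ be a wavelet basis as in Example 2, with $b$ levels.*

*(i) One has $K^*(\mathbf A)\ge cb$. Every continuous reversible sampler with target $\pi$ satisfies*
$$\mathbb P(\Omega_m\text{ is $s$-recovering})\le C\Big(\frac{m}{K^*(\mathbf A)\,\tau}+\frac1{\sqrt s}\Big).$$

*(ii) Let $b=J$ and $\beta\notin(d-2,d)$. Fix $s\ge s_0(d)$ and $C_1>0$. For $N$ large enough and $m\le C_1\tau$, the Metropolis sampler with target $p_\beta$ makes $\Omega_m$ $s$-recovering with probability less than $1/2$.*

At full depth, $\pi$ therefore loses a factor of order at least $\log n$. Moreover, the range of exponents in Theorem 4.1 cannot be enlarged.

## 5. Discussion and perspectives

We have found the optimal order of the number of steps of a continuous reversible sampler, for uniform recovery in dimension $d\ge3$. Several questions remain.

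**Which mixing property matters?** The spectral gap describes the slowest mode of the chain. Our bounds depend instead on its motion at the scale $(n/s)^{1/d}$. For jump rates much larger than $(s/n)^{2/d}$, we have only proved a lower bound.

**Is there a sharp constant?** Our constants are not optimized, and we make no claim about the best exponent in $(d-2,d)$ at practical image sizes. A sharp threshold would presumably involve the capacities of holes of general shape.

**What happens for less regular bases?** Theorem 3.2 applies to Haar wavelets, but Theorem 4.1 does not. Structured sparsity models and constraints on the slew rate are also outside our analysis.

## Appendix 1 - proof of Theorem 3.2

The main step is a lower bound on the time needed to meet many sets. For visiting all *states* of a reversible chain, logarithmic lower bounds go back to Aldous [1]; see also [16]. Here the targets are sets, and nothing is assumed about mixing. The proof uses two standard devices, a reversible change of measure and a truncated second moment.

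**Lemma A.1.** *Let $X$ be a stationary reversible chain on a finite set. Let $\varphi_1,\dots,\varphi_I$ take values in $[0,1]$ and have disjoint supports. Assume that $p(\varphi_i>0)\le\eta\le1/4$ and $\mathcal E(\varphi_i)\le\lambda$ for all $i$. Then each set $\{\varphi_i=1\}$ is avoided by $\Omega_m$ with probability at least $e^{-4\eta-2m\lambda}$. If $I\ge55$, then*
$$\mathbb P\big(\Omega_m\text{ meets every set }\{\varphi_i=1\}\big)\le\frac{16m\lambda}{\log I}+12\eta+I^{-1/2}.$$

*Proof.* Let $u_i=1-\varphi_i$ and $Z_i=\mathbb E[u_i(X_0)u_i(X_1)]\ge1-2\eta$. Define
$$W_i=\frac{u_i(X_0)\,\mathbf Pu_i(X_0)}{Z_i}\prod_{t=1}^m\frac{u_i(X_t)}{\mathbf Pu_i(X_{t-1})},$$
with $0/0=0$. If $W_i>0$, the path avoids $\{\varphi_i=1\}$.

The variable $W_i$ is the density of a probability $\mathbb Q_i$ on paths. Under $\mathbb Q_i$, the path is a stationary Markov chain, and consecutive states have the symmetric law $p(x)\mathbf P(x,y)u_i(x)u_i(y)/Z_i$. Stationarity and Jensen's inequality give
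$$\mathbb E_{\mathbb Q_i}\log\frac{u_i(X_t)}{\mathbf Pu_i(X_{t-1})}=\mathbb E_{\mathbb Q_i}\log\frac{u_i(X_0)}{\mathbf Pu_i(X_0)}\le\log\frac{p(u_i^2)}{Z_i}=\log\Big(1+\frac{\mathcal E(\varphi_i)}{Z_i}\Big)\le2\lambda .$$
The initial factor of $W_i$ is at most $1/Z_i\le e^{4\eta}$. Hence
$$\mathbb E[W_i\log W_i]\le4\eta+2m\lambda.\tag{A.1}$$
The first assertion follows from $\mathbb P(W_i>0)=\mathbb E_{\mathbb Q_i}[1/W_i]$ and Jensen's inequality.

For $i\ne j$, disjointness of the supports gives $u_iu_j=u_i+u_j-1$. Therefore
$$\mathbf P(u_iu_j)=\mathbf Pu_i+\mathbf Pu_j-1\le(\mathbf Pu_i)(\mathbf Pu_j).$$
Conditioning step by step, we obtain $\mathbb E[W_iW_j]\le(1-2\eta)^{-2}$.

Let $W_i'=W_i\mathbf 1_{\{W_i\le\sqrt I\}}$. The function $v\log v-v+1$ is nonnegative, and it is at least $\frac14v\log I$ when $v>\sqrt I$. By (A.1),
$$\mathbb EW_i'\ge1-\xi,\qquad \xi:=4\eta+8m\lambda/\log I .$$
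We may assume $\xi<1$. Since $\mathbb E[W_i'^2]\le\sqrt I$, the Cauchy–Schwarz inequality gives
$$\mathbb P\Big(\sum_iW_i'>0\Big)\ge\frac{(1-\xi)^2}{(1-2\eta)^{-2}+I^{-1/2}}\ge1-2\xi-4\eta-I^{-1/2}.\qquad∎$$

*Proof of Theorem 3.2.* We may assume that $s$ is large in terms of $d$, since otherwise the bound is trivial. Let $N'=N/2$ and $r=\lceil7dN's^{-1/d}\rceil$. Then
$$(n/s)^{1/d}\le r\le4d(n/s)^{1/d},\qquad 4r+1\le N'/4 .$$

For $y\in\mathbb Z_{N'}^d$ and $k\in\mathcal K$, set
$$\varphi_y(k)=\min\big(1,(2-|k-y|'/r)_+\big),$$
where $|\cdot|'$ is the distance to $0$ modulo $N'$. Also set
$$E_y=\mathbb E\big[\mathbf 1_{\{|X_0|>N/16\}}(\varphi_y(X_1)-\varphi_y(X_0))^2\big].$$

For fixed $k,k'$, the difference $\varphi_y(k)-\varphi_y(k')$ has modulus at most $\min(1,|k-k'|/r)$. It vanishes for all but $2(4r)^d$ values of $y$. Hence the average of $E_y$ over $y$ is at most $C_0\theta_s/s$, for some $C_0=C_0(d)$. Similarly, the average of $p(\varphi_y>0)$ is at most $C_0/s$.

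Call $y$ *good* if
$$|y|'\ge N'/8+2r,\qquad E_y\le8C_0\theta_s/s,\qquad p(\varphi_y>0)\le8C_0/s .$$
Each condition fails for at most one eighth of all $y$. If $y$ is good, $\varphi_y$ vanishes on $\{|k|\le N/16\}$. Its support then misses $\Omega_{\rm det}$, and reversibility gives $\mathcal E(\varphi_y)\le E_y$.

Consider the grid $4r\{0,\dots,\lfloor N'/4r\rfloor-1\}^d$. By averaging, in one of its translates at least half of the points are good. This gives $I\ge cs$ good points whose functions $\varphi_y$ have disjoint supports.

By Lemma 3.1, recovery requires that $\Omega_m$ meet each of the corresponding sets $\{\varphi_y=1\}$. We conclude by Lemma A.1, with $\eta=8C_0/s$ and $\lambda=8C_0\theta_s/s$. ∎

## Appendix 2 - proof of Theorem 4.1

We cut $k$-space into cubes and build weights on each cube from excursions of the chain. We then combine the cubes and bound the time needed to complete the excursions. Write $p=p_\beta$.

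### Green functions

Consider a Metropolis chain on $\mathbb Z^d$ whose unnormalized target takes values in $[1,8^d]$. It is a random walk among uniformly elliptic conductances. We apply Delmotte's Gaussian bounds and Harnack inequality [9] to its lazy version, which has the same harmonic functions and twice the Green function. They give the following standard facts, with constants and $\gamma_0>0$ depending only on $d$.

- **(G1)** The Green function satisfies $c(1+|x-y|)^{2-d}\le G(x,y)\le C(1+|x-y|)^{2-d}$.
- **(G2)** If $f\ge0$ is harmonic on $\{|\cdot-y|\le\rho\}$ and $|v|\le\rho/2$, then $|f(y+v)-f(y)|\le C(|v|/\rho)^{\gamma_0}f(y)$.

Let $G_B(x,y)$ be the expected number of visits to $y$, starting from $x$, before leaving $B$. Then $G_B(x,y)\ge G(x,y)-\sup_{x'\notin B}G(x',y)$. By (G1), we can fix an integer $\Lambda=\Lambda(d)\ge10$ such that, for all $r\ge1$,
$$G_B(x,y)\ge cr^{2-d}\qquad\text{if }B=\{|\cdot|\le\Lambda r\},\ |y|\le r,\ |x-y|\le5r.\tag{B.1}$$

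### Cubes, cells and excursions

Let $D$ be the least power of two with $D\ge8\Lambda s^{1/d}$. For $1\le i\le J-1$, *level $i$* is the shell
$$[-2^i,2^i)^d\setminus[-2^{i-1},2^{i-1})^d .$$
It is *high* if $2^i\ge D$, and *low* otherwise. On the low levels and on $[-1,1)^d$ we put $\mu=1$.

A high level $i$ is the union of $4^d-2^d$ cubes $\Sigma$ of side $2^{i-1}$. Divide each $\Sigma$ into *cells* $Q=k_Q+[0,r)^d$ of side $r=2^i/D$. The *gate* of $Q$ is $Q+4re_1$, and its *box* is $B_Q=\{|k-k_Q|\le\Lambda r\}$.

We have $\Lambda r+1\le2^{i-2}$. Thus $B_Q$ does not contain $0$, and $p$ varies by a factor at most $8^d$ on $B_Q$ and its neighbors. Up to its exit from $B_Q$, our chain therefore coincides with a chain on $\mathbb Z^d$ satisfying (G1), (G2) and (B.1).

An *excursion* of $Q$ starts when the chain visits the gate, at a time $\sigma$. It ends at the first subsequent time $\zeta$ outside $B_Q$. The next excursion of $Q$ starts at the next visit to the gate. To an excursion we attach the weights
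$$k\longmapsto\mathbf 1_Q(k)\,\frac{\#\{\sigma\le t<\zeta:X_t=k\}}{G_{B_Q}(X_\sigma,k)}.\tag{B.2}$$
Given the past at time $\sigma$, their expectation is exactly $\mathbf 1_Q$.

For an integer $L$, let $\mu_\Sigma$ be $1/L$ times the sum of (B.2) over the first $L$ excursions of all cells of $\Sigma$. This is defined almost surely from the infinite trajectory. The following proposition is the core of the argument and is proved in Appendix 3.

**Proposition B.1.** *Let $0<\delta<1$, $u\ge1$ and $L\ge C_\delta\,u\log s$, where $C_\delta$ depends only on $\delta$ and $d$. Let $\Sigma$ be a cube of a high level $i$, and let $N_0=2^i$. With probability at least $1-D^{-du}$, all vectors $z$ on $\mathbb Z_{N_0}^d$ satisfy*
$$\Big|N_0^{-d}\sum_{k\in\Sigma}(\mu_\Sigma(k)-1)|\hat z(k)|^2\Big|\le\delta\big(\|z\|_2+s^{-1/2}\|z\|_1\big)^2 .$$

### Combining the cubes

**Lemma B.2.** *For each cube $\Sigma$ of a high level $i$, there is a linear map $f\mapsto z_\Sigma(f)$, with values in the vectors on $\mathbb Z_{N_0}^d$, $N_0=2^i$, such that $\hat z_\Sigma=N_0^{d/2}\,\mathbf F^*f$ on $\Sigma$. These maps satisfy*
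$$\sum_\Sigma\|z_\Sigma(f)\|_2^2\le C\|f\|_2^2,\qquad\sum_\Sigma\|z_\Sigma(\mathbf\Psi x)\|_1\le C\|x\|_1 .$$

*Proof.* Write $\Sigma=N_0S\cap\mathbb Z^d$, where $S$ is one of $4^d-2^d$ fixed cubes of side $1/2$. Let $S^*$ be the concentric cube of side $1$. Fix a smooth function $0\le\chi\le1$, equal to $1$ on $S$ and compactly supported in the interior of $S^*$.

The set $\Sigma^*=N_0S^*\cap\mathbb Z^d$ is a complete system of residues modulo $N_0$. Define $z_\Sigma$ by
$$\hat z_\Sigma(k)=N_0^{d/2}\chi(k/N_0)\,\mathbf F^*f(k),\qquad k\in\Sigma^*.$$
The sets $\Sigma^*$ have bounded overlap modulo $N$, so Parseval's identity gives the first bound.

Let $h=N_0/N\le1/2$. Fourier inversion and Poisson summation give
$$z_\Sigma(f)_t=h^{d/2}\sum_vf(v)\sum_{l\in\mathbb Z^d}\check\chi(t-hv+N_0l).$$
Since $\check\chi$ decays rapidly, $\|z_\Sigma(f)\|_1\le Ch^{d/2}\|f\|_1$.

There is a coordinate $j$ such that $1/4\le|\xi_j|\le5/4$ for all $\xi\in S^*$. The functions $\chi(\xi)\,h^\nu(\mathrm e(h\xi_j)-1)^{-\nu}$ have derivatives bounded uniformly in $h$. Applying the same computation to these functions and to $\partial_j^\nu f$ gives
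$$\|z_\Sigma(f)\|_1\le Ch^{d/2-\nu}\|\partial_j^\nu f\|_1 .$$

For a basis element $\psi$ of width $w$, (2.1) now yields
$$\|z_\Sigma(\psi)\|_1\le C\min\big((hw)^{d/2},(hw)^{d/2-\nu}\big).$$
The sum over dyadic $h$ is bounded, because $\nu>d/2$. The second bound follows by linearity. ∎

On a high level $i$, take $u=J-i$ and $L=L_i:=\lceil C_\delta(J-i)\log s\rceil$. Put $\mu=\mu_\Sigma$ on each cube $\Sigma$. The conclusions of Proposition B.1 hold simultaneously, except with probability at most
$$\sum_{u\ge1}4^dD^{-du}\le\frac1{4s}.$$
On this event, let $x$ be $2s$-sparse and write $z_\Sigma=z_\Sigma(\mathbf\Psi x)$. Then
$$\Big|\sum_k(\mu(k)-1)|(\mathbf Ax)_k|^2\Big|\le2\delta\sum_\Sigma\|z_\Sigma\|_2^2+\frac{2\delta}s\Big(\sum_\Sigma\|z_\Sigma\|_1\Big)^2\le C\delta\|x\|_2^2 .$$
Fix $\delta$ with $C\delta\le1/4$. Since $\mathbf A$ is unitary, this is (4.1). It remains to show that $\mu$ is supported in $\Omega_m$.

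### The time needed to complete the excursions

The *targets* of a high level are the gates of its cells. The targets of a low level $i$ are the singletons of $[-2^i,2^i)^d\setminus\{0\}$. Each level has at most $(2D)^d\le Cs$ targets.

A *cycle* is the part of the trajectory between two successive visits to $0$. Let $H_0$ be the hitting time of $0$, and let $\kappa=\beta-d+2>0$.

**Lemma B.3.** *A cycle meets a given target of level $i$ with probability at least*
$$\frac{c\,2^{\kappa(J-i)}\log s}{p(0)\,\tau}.$$
*Moreover, $\mathbb EH_0\le CN^2$.*

*Proof.* Let $U$ be a lattice cube, $x\in U$ and $f$ a real function on $U$. Join $x$ to each point of $U$ by a lattice path close to a segment. The proportion of these paths passing through $y$ is at most $C(1+|x-y|)^{1-d}$. Thus
$$|f(x)-f_U|\le C\sum_{y\in U}|\nabla f(y)|(1+|x-y|)^{1-d},\tag{B.3}$$
where $f_U$ is the mean of $f$, and $|\nabla f(y)|$ is its largest increment along an edge at $y$.

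Since $\beta<d$, we have $p(y)\asymp N^{\beta-d}(1+|y|)^{-\beta}$. Neighboring values of $p$ are comparable, so $\sum_yp(y)|\nabla f(y)|^2\le C\mathcal E(f)$.

A target $T$ of level $i$ is a cube of side $\rho\ge2^i/D$ contained in $U=[-2^{i+1},2^{i+1})^d\cap\mathcal K$. Fix $y_T\in T$, and suppose that $f(0)=0$ and $f=1$ on $T$. Apply (B.3) at $0$, and also average it over $x\in T$. The Cauchy–Schwarz inequality gives
$$1\le C\mathcal E(f)\sum_{y\in U}\frac{(1+|y|)^{2-2d}+(\rho+|y-y_T|)^{2-2d}}{p(y)} .$$
Since $\kappa>0$ and $d\ge3$, the sum is at most
$$CN^{d-\beta}\big(2^{i\kappa}+2^{i\beta}\rho^{2-d}\big)\le CN^2D^{d-2}2^{-\kappa(J-i)}\le\frac{C\,2^{-\kappa(J-i)}\,\tau}{\log s}.$$
By the Dirichlet principle [2], a cycle meets $T$ with probability $\min_f\mathcal E(f)/p(0)$, the minimum being over these functions $f$. This proves the first assertion.

For the second, we note that
$$\sum_xp(x)(1+|x-y|)^{1-d}\le C(1+|y|)^{1-d}.$$
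This is clear for the terms with $|x-y|\ge|y|/2$. For the others, use $p(x)\le C(1+|y|)^{-d}$.

Now apply (B.3) with $U=\mathcal K$, at $0$ and on average over $x\sim p$. As above, we get $p(f)^2\le CN^2\mathcal E(f)$ whenever $f(0)=0$. The function $f(x)=\mathbb E_xH_0$ satisfies $f-\mathbf Pf=1$ away from $0$, so $\mathcal E(f)=p(f)=\mathbb EH_0$. The assertion follows. ∎

Consider the first $n_0=\lceil C_2\,\tau p(0)\rceil$ cycles. They are independent and identically distributed. The number of them meeting a given target of level $i$ is binomial, with mean at least $cC_22^{\kappa(J-i)}\log s$.

Choose $C_2$ large. By Chernoff's inequality and a union bound, except with probability $1/(4s)$, every low target is met and every gate of level $i$ is met by at least $L_i$ cycles. Since no box contains $0$, each cycle meeting a gate completes an excursion of its cell. Hence the support of $\mu$ has been visited by the end of cycle $n_0$.

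We have $\tau p(0)\ge cN^\kappa$, so $n_0/p(0)\le C\tau$. By Kac's formulas [2], the length of a cycle has mean $1/p(0)$ and second moment $(2\mathbb EH_0+1)/p(0)$. The total length of the $n_0$ cycles therefore has mean at most $C\tau$ and variance at most $C\tau N^2$.

Let $m$ be at least a large multiple of $\tau$. By Markov's inequality for $H_0$ and Chebyshev's inequality for the cycles, cycle $n_0$ ends after time $m$ with probability at most $CN^2/m\le\frac12s^{-1/3}$. The three failure probabilities sum to at most $s^{-1/3}$. ∎

## Appendix 3 - proof of Proposition B.1

Let $\mathbb T=\mathbb Z_{N_0}^d$, $r=N_0/D$ and $M=D^d$, so that $2s\le M\le Cs$. Functions on $\mathbb T$ are viewed as periodic functions on $\mathbb Z^d$. Write $\bar f$ for the mean of $f$ over $\mathbb T$, and set
$$\Delta(f)=N_0^{-d}\sum_{k\in\Sigma}(\mu_\Sigma(k)-1)f(k).$$

We first show that excursions average out oscillations at scales finer than a cell. This gain will pay for the growing number of sparse vectors as their support spreads out.

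### Concentration at each scale

**Lemma C.1.** *Let $Q$ be a cell, $B$ its box, $x_0$ a point of its gate and $x\in B$. Set*
$$\Gamma_x(y)=r^{-d}\,\mathbf 1_Q(y)\,G_B(x,y)/G_B(x_0,y).$$
*There is $\gamma=\gamma(d)\in(0,1/2]$ such that*
$$\|\Gamma_x\|_1\le C,\qquad\|\Gamma_x(\cdot+v)-\Gamma_x\|_1\le C(|v|/r)^\gamma\quad(v\in\mathbb Z^d).$$

*Proof.* By (G1) and (B.1), $\sum_{y\in E}\Gamma_x(y)\le Cr^{-2}|E|^{2/d}$ for every finite set $E$. This gives the first bound. It also reduces the second to the case $1\le|v|\le cr$.

Let $\rho=\sqrt{|v|r}$. Call $y$ exceptional if $|y-x|\le\rho$, or if exactly one of $y$ and $y+v$ lies in $Q$. There are at most $C|v|r^{d-1}$ exceptional points. They contribute at most $C(|v|/r)^{2/d}$.

For any other $y\in Q$, reversibility shows that $G_B(x,\cdot)/p$ and $G_B(x_0,\cdot)/p$ are harmonic within distance $\rho$ of $y$. Applying (G2) to both gives
$$|\Gamma_x(y+v)-\Gamma_x(y)|\le C(|v|/r)^{\gamma_0/2}\,\Gamma_x(y).$$
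Summing over $y$ completes the proof. ∎

**Lemma C.2.** *Let $h\ge0$ be a fixed function on $\mathbb T$. Take either $g=h$ and $\vartheta=1$, or*
$$g=h-\mathsf F_R*h\quad\text{and}\quad\vartheta=(D/R)^{\gamma/2},\qquad D\le R\le N_0 .$$
*For $0<\varepsilon\le1$ and $t>0$,*
$$\mathbb P\Big(|\Delta(g)|>\varepsilon\bar h+\frac{C\vartheta\|h\|_\infty t}{\varepsilon LM}\Big)\le2e^{-t}.$$

*Proof.* We may assume $\|h\|_\infty=1$. Then $|g|\le1$, and the mean of $|g|$ is at most $2\bar h$.

*One excursion.* Consider an excursion of $Q$ starting from $x_0$ at time $0$, and let $B=B_Q$. Define
$$\varphi=r^{-d}\mathbf 1_Q\,g/G_B(x_0,\cdot),\qquad Y=\sum_{l<\zeta}\varphi(X_l),\qquad V(x)=\mathbb E_xY .$$
Then $V=0$ outside $B$, and $V(x)=\sum_y\Gamma_x(y)g(y)$ in $B$.

We claim that $\|V\|_\infty\le C\vartheta^2$. When $g=h$, this is the first bound of Lemma C.1. Otherwise, Lemma C.1 and (3.1) give
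$$|V(x)|\le\sum_v\mathsf F_R(v)\,\|\Gamma_x(\cdot+v)-\Gamma_x\|_1\le C\Big(\frac{N_0}{Rr}\Big)^\gamma=C\vartheta^2 .$$

Since $V=\varphi+\mathbf PV$ in $B$,
$$Y-V(X_0)=\sum_{l<\zeta}\big(V(X_{l+1})-\mathbf PV(X_l)\big).$$
The terms are martingale differences bounded by $C\vartheta^2$. Let $S$ be the sum of their conditional variances:
$$S=\sum_{l<\zeta}\big(\mathbf P(V^2)-(\mathbf PV)^2\big)(X_l).$$
By the Markov property,
$$\mathbb E_xS\le\mathbb E_xY^2=\sum_yG_B(x,y)\,(2\varphi V-\varphi^2)(y)\le C\vartheta^2\sum_y\Gamma_x(y)|g(y)| .$$
In particular,
$$\sup_x\mathbb E_xS\le C\vartheta^2,\qquad\mathbb E_{x_0}S\le C\vartheta^2r^{-d}\sum_Q|g| .$$

Expanding $S^j$ and using the Markov property (Khasminskii's argument) gives
$$\mathbb E_{x_0}S^j\le j!\,(\mathbb E_{x_0}S)\,\big(\sup_x\mathbb E_xS\big)^{j-1}.$$
Let $|\lambda|\le c/\vartheta$, with $c$ small. It follows that $\mathbb E_{x_0}e^{4\lambda^2S}\le1+8\lambda^2\mathbb E_{x_0}S$. Also, $e^y\le1+y+y^2$ for $|y|\le1$, so the usual exponential supermartingale gives
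$$\mathbb E_{x_0}e^{2\lambda(Y-V(x_0))-4\lambda^2S}\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_{x_0}e^{\lambda(Y-V(x_0))}\le\exp\Big(C\lambda^2\vartheta^2r^{-d}\sum_Q|g|\Big).\tag{C.1}$$
Neither this bound nor $V(x_0)=r^{-d}\sum_Qg$ depends on $x_0$.

*All excursions.* The sum of $Y-V(x_0)$ over the excursions defining $\mu_\Sigma$ equals $LM\Delta(g)$.

Color the cells with a number of colors depending only on $d$, so that cells of the same color have disjoint boxes. Excursions of one color occupy disjoint time intervals. Order them chronologically and apply (C.1) successively, using the strong Markov property. Each cell contributes exactly $L$ factors, so the product of the bounds is deterministic.

Hölder's inequality over the colors then gives, after decreasing $c$,
$$\mathbb Ee^{\lambda LM\Delta(g)}\le\exp\big(C\lambda^2\vartheta^2LM\bar h\big),\qquad|\lambda|\le c/\vartheta .$$
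We conclude by Markov's inequality, with $\lambda=\pm c'\varepsilon/\vartheta$ and $c'$ small. ∎

### Encoding sparse vectors

The next lemma is a variant of the descent argument of Burstein, Iosevich and Krause [5], in which one potential pays for the corrections at all amplitudes. The decomposition by amplitude comes from [4, 14], and the use of correction counts to bound covering numbers goes back at least to [18]. We prove the version needed here.

**Lemma C.3.** *Let $R\le N_0$, $2s\le R^d$ and $0<\varepsilon\le1/6$. There is an alphabet $\mathcal A$ of size $4(7dR)^d+1$, and a function $h_{\mathsf w}\ge0$ on $\mathbb T$ for each nonempty word $\mathsf w$, with the following property. For every $2s$-sparse unit vector $z$ supported in a cube of side $R$, there is a finite set $\mathcal W$ of words such that $h=\sum_{\mathsf w\in\mathcal W}h_{\mathsf w}$ satisfies*
$$h\le2|\hat z|^2,\qquad\big||\hat z|^2-h\big|\le6\varepsilon|\hat z|^2+\varepsilon,$$
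*and, with $|\mathsf w|$ the length of $\mathsf w$,*
$$\sum_{\mathsf w\in\mathcal W}|\mathsf w|\,\|h_{\mathsf w}\|_\infty\le C\varepsilon^{-2}s\Big(1+\log\frac{R^d}{2s}\Big).$$

*Proof.* Translations of $z$ do not change $|\hat z|$, so we work with vectors supported in $[0,R)^d$. For $\xi\in\mathbb R^d/\mathbb Z^d$, let $\mathrm e_\xi(t)=\mathrm e(\xi\cdot t)$ on this cube. Let $\mathcal G$ be the grid of step $1/(7dR)$. Bernstein's inequality for trigonometric polynomials gives
$$\|\hat y\|_\infty\le2\max_{\xi\in\mathcal G}|\langle y,\mathrm e_\xi\rangle| .$$

Set $q=2+\log(R^d/2s)$, $K=(q-1)R^{2d/q}$ and $\Phi(v)=\frac12\|v\|_q^2$. The standard smoothness inequality for $\ell_q$ reads
$$\Phi(v+v')\le\Phi(v)+\operatorname{Re}\langle\nabla\Phi(v),v'\rangle+\tfrac{q-1}2\|v'\|_q^2 .$$
By Hölder's inequality, the potential $\operatorname{Re}\langle z,v\rangle-\Phi(v)$ never exceeds $\frac12(2s)^{1-2/q}$.

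Start from $v=0$, and always write $y=\nabla\Phi(v)$. Let $\rho_l=2^{-l}\sqrt{2s}$. We run stages $l=1,\dots,l_*$, where $l_*$ is the first index with $\rho_{l_*}\le\varepsilon^2$.

During stage $l$, as long as $\|\hat z-\hat y\|_\infty>\rho_l$, choose $\xi\in\mathcal G$ and $\omega\in\{\pm1,\pm i\}$ such that
$$\operatorname{Re}\langle z-y,\omega\mathrm e_\xi\rangle\ge\rho_l/3,$$
and add $\rho_l\,\omega\mathrm e_\xi/(3K)$ to $v$. Each such correction increases the potential by at least $\rho_l^2/(18K)$. So the procedure terminates, and the numbers $m_l$ of corrections satisfy
$$\sum_lm_l\rho_l^2\le9K(2s)^{1-2/q}\le18e^2s(q-1).\tag{C.2}$$

Let $y_l$ be the value of $y$ after stage $l$, and let $y_0=0$. Then $\|\hat z-\hat y_l\|_\infty\le\rho_l$ for all $l\ge0$. Let $E_l$ be the set of $k\in\mathbb T$ for which $l$ is the first index with $|\hat y_l(k)|\ge\rho_l/\varepsilon$. Put $h_l=|\hat y_l|^2\mathbf 1_{E_l}$.

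On $E_l$ we have $\big||\hat z|^2-h_l\big|\le3\varepsilon h_l$, and hence $h_l\le2|\hat z|^2$. Outside all the sets $E_l$ we have $|\hat z|^2\le(\varepsilon+\varepsilon^2)^2\le\varepsilon$. This proves the two pointwise bounds for $h=\sum_lh_l$. Furthermore, on $E_l$,
$$|\hat y_l|\le|\hat y_{l-1}|+3\rho_l\le3\rho_l/\varepsilon .$$

Record each correction by the letter $(\xi,\omega)$, and the end of each stage by one extra letter. The record up to the end of stage $l$ determines $y_1,\dots,y_l$, and hence $h_l$. This defines $h_{\mathsf w}$ for such records, and we put $h_{\mathsf w}=0$ for all other words. The record of $h_l$ has length $\sum_{j\le l}(m_j+1)$. Finally,
$$\sum_l\rho_l^2\sum_{j\le l}(m_j+1)\le\tfrac43\sum_j(m_j+1)\rho_j^2,$$
and (C.2) gives the last assertion. ∎

### Induction on the diameter of the support

For $0\le j\le\log_2r$, let $R_j=2^jD$. The last of these numbers is $N_0$. Let $\delta_j$ be the supremum of $|\Delta(|\hat z|^2)|$ over $2s$-sparse unit vectors supported in a cube of side $R_j$, and put $\delta_{-1}=0$.

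Define averaging operators by $\mathsf S_0f=0$ and $\mathsf S_jf=\mathsf F_{R_{j-1}}*f$ for $j\ge1$. Parseval's identity gives
$$\mathsf F_R*|\hat z|^2=R^{-d}\sum_{v\in\mathbb T}\big|\widehat{z\mathbf 1_{v+[0,R)^d}}\big|^2,\qquad R^{-d}\sum_{v\in\mathbb T}\|z\mathbf 1_{v+[0,R)^d}\|_2^2=\|z\|_2^2 .$$
Consequently, every $2s$-sparse unit vector $z$ satisfies
$$|\Delta(\mathsf S_j|\hat z|^2)|\le\delta_{j-1}.\tag{C.3}$$

Let $\varepsilon_j=\varepsilon_02^{-j\gamma/10}$, where $\varepsilon_0$ is chosen so that $\sum_{j\ge0}\varepsilon_j=\delta/100$. Apply Lemma C.3 with $(R_j,\varepsilon_j)$, and call the alphabet $\mathcal A_j$. For each word $\mathsf w$, apply Lemma C.2 to $g=h_{\mathsf w}-\mathsf S_jh_{\mathsf w}$, with
$$\varepsilon=\varepsilon_j,\qquad t=(u+2)|\mathsf w|\log|\mathcal A_j| .$$
Here $\vartheta\le2\cdot2^{-j\gamma/2}$. All these estimates hold together, except with probability at most
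$$\sum_j\sum_{l\ge1}2|\mathcal A_j|^{-(u+1)l}\le M^{-u}.$$
We work on this event.

Let $z$ be admissible in the definition of $\delta_j$. Write $f=|\hat z|^2$, and take $h$ from Lemma C.3. We have $\bar h\le2$. Since $M\asymp s$, we also have
$$\log|\mathcal A_j|\le C(j+1)\log s,\qquad1+\log(R_j^d/2s)\le C(j+1).$$
Summing the estimates over the words of $z$ gives
$$|\Delta(h-\mathsf S_jh)|\le2\varepsilon_j+C\,2^{-j\gamma/2}\varepsilon_j^{-3}(j+1)^2\,\frac{u\log s}{L}\le3\varepsilon_j.\tag{C.4}$$
The last inequality holds for $C_\delta$ large, because $2^{-j\gamma/2}\varepsilon_j^{-4}(j+1)^2$ is bounded in $j$.

To treat the error $f-h$, introduce the positive functional
$$\Delta^+(g)=N_0^{-d}\sum_{k\in\Sigma}(\mu_\Sigma(k)+1)g(k).$$
It satisfies $|\Delta(g)|\le\Delta^+(|g|)$, and $\Delta^+(g)\le\Delta(g)+2\bar g$ for $g\ge0$. Hence it is at most $2+\delta_j$ on each of $f$, $\mathsf S_jf$ and $1$. For the constant function, this is because $1=|\hat z|^2$ when $z$ is a single spike.

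By Lemma C.3,
$$|(f-h)-\mathsf S_j(f-h)|\le6\varepsilon_j(f+\mathsf S_jf)+2\varepsilon_j .$$
Together with (C.3) and (C.4), this gives
$$\delta_j\le\delta_{j-1}+3\varepsilon_j+14\varepsilon_j(2+\delta_j).$$
Since $\varepsilon_j\le1/100$, we obtain $2+\delta_j\le e^{20\varepsilon_j}(2+\delta_{j-1})$. Hence $\delta_j\le2(e^{\delta/5}-1)\le\delta$ for every $j$.

At the last scale, this says that the Hermitian form $z\mapsto\Delta(|\hat z|^2)$ has norm at most $\delta$ on every set of $2s$ coordinates. Split an arbitrary $z$ into blocks $z^{(l)}$ of $s$ entries, in decreasing order of modulus. Then $\sum_l\|z^{(l)}\|_2\le\|z\|_2+s^{-1/2}\|z\|_1$. Expanding the form over pairs of blocks proves the proposition. ∎

## Appendix 4 - proof of Proposition 4.3

(i) Let $\psi$ have width $w$, let $k\ne0$ and put $v=w|k|/N$. By (2.1), applied in the direction of the largest coordinate of $k$,
$$|\mathbf F^*\psi(k)|^2\le C|k|^{-d}\min(v^d,v^{d-2\nu}).\tag{D.1}$$
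Thus $\|a_k\|_\infty^2\le C|k|^{-d}$, and $\pi(|k|>N/16)\le C/K^*(\mathbf A)$. It follows that $\theta_s\le C(s/n)^{2/d}/K^*(\mathbf A)$. Theorem 3.2 gives the probability bound.

A wavelet has zero mean and unit norm. By (D.1), at least half of its Fourier energy lies in $\{C_3^{-1}\le w|k|/N\le C_3\}$, for a large constant $C_3$. Among the widths $2,4,\dots,2^b$, at least $cb$ give pairwise disjoint annuli. Each of these annuli contributes at least $1/2$ to $K^*(\mathbf A)$.

(ii) Since $s$ is fixed, $m=O(N^2)$. If $\beta\ge d$, then $p_\beta(|k|>N/16)\le C/\log N$, and Theorem 3.2 gives the result.

Let now $\beta\le d-2$. At full depth, the constant vector is a basis element. Its only nonzero measurement is at $k=0$, so recovery requires a visit to $0$. If $\beta<d-2$, this has probability at most
$$(m+1)\,p_\beta(0)=O(N^{\beta-d+2}),$$
which tends to $0$.

If $\beta=d-2$, take $\varphi(k)=\big(1-2\log(1+|k|)/\log N\big)_+$. Then
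$$p_\beta(\varphi>0)=O(1/N),\qquad\mathcal E(\varphi)=O\big(1/(N^2\log N)\big).$$
By the first assertion of Lemma A.1, the chain avoids $0$ with probability tending to $1$. ∎
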